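# The Query Cost of $\mathbb L_p$-Adaptation to an Unknown Partially Linear Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gaussian regression with uniform design in fixed dimension $d_1+d_2$, where $d_1\ge d_2$. The regression function is linear along $d_1$ unknown directions and $\alpha$-Hölder in the others. Its minimax rate has the same exponent under every $\mathbb L_p$ loss, but we show that the cost of reaching this rate depends on $p$. Cost is the number of adaptively chosen U-statistics of order at most $D$, each answered to within about twice its standard deviation. Put $N=n^{d_2/(2\alpha+d_2)}$ and $p_*=2+d_2/\alpha$. The cost of reaching the rate, up to arbitrarily small powers of $n$, has an exponent in base $N$ between $\vartheta d_1-D$ and $\vartheta d_1+2$. For $p\le p_*$ we have $\vartheta=1/d_2$. For $p>p_*$ we have $\vartheta=1$ if $D=1$, and $\vartheta=\max\{1/d_2,(p-p_*)/(p-1)\}$ if $D\ge2$. The value $\vartheta=1$ corresponds to exhaustive search over the directions. We also find the optimal rate for intermediate budgets, to the same precision. The lower bounds are unconditional within this query model and use the $k$-plane transform inequality of Drury and Christ.

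**Keywords:** structural adaptation, partially linear model, minimax rate, statistical queries, U-statistics, $k$-plane transform

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent pairs with

$$Y_i=g(X_i)+\zeta_i, \tag{1}$$

where $X_i$ is uniform on $[0,1]^d$ and $\zeta_i$ is standard Gaussian and independent of $X_i$. The function $g$ belongs to the class $\mathcal G$ of functions

$$g(x)=\beta^\top x+f(Bx). \tag{2}$$

Here $|\beta|\le L$, $B$ is a $d_2\times d$ matrix with orthonormal rows, and $f$ lies in the isotropic Hölder ball of smoothness $\alpha>0$ and radius $L$ on $\mathbb R^{d_2}$. The Hölder norm includes $\|f\|_\infty$. All of $\beta$, $B$ and $f$ are unknown. If $W$ is the row space of $B$, then $g$ is linear along $W^\perp$, which has dimension $d_1=d-d_2$.

We write $\|\cdot\|_p$ for the norm of $\mathbb L_p([0,1]^d)$, $1\le p\le\infty$. The loss is its restriction $\|\cdot\|_{p,\delta}$ to $[\delta,1-\delta]^d$, where $0<\delta<1/2$.

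**Assumption 1** *The numbers $d_1,d_2,\alpha,L,\delta$ are fixed and known, and $d_1\ge d_2\ge1$.*

This assumption is in force throughout. Put

$$s=\alpha/d_2,\qquad N=n^{1/(2s+1)},\qquad \psi_n=N^{-s},\qquad p_*=2+1/s .$$

When the linear variables are known, Kouakou and Yodé (2020) estimate $f$ at the classical rate $\psi_n$ (Stone, 1982) for every $p<\infty$. They select among a polylogarithmic number of kernels. When the directions are unknown, the method of structural adaptation makes them a parameter of the kernel. It was developed for additive multi-index models by Goldenshluger and Lepski (2009), and for single-index regression by Lepski and Serdyukova (2014). The exponent of the rate is preserved, but the family becomes very large. At the optimal bandwidth $N^{-1/d_2}$, a net of the possible subspaces $W$ has about $N^{d_1}$ elements.

This paper asks whether such a search is necessary. The methods of Hristache, Juditsky, Polzehl and Spokoiny (2001) and Dalalyan, Juditsky and Spokoiny (2008) avoid it. However, they need nondegeneracy conditions on the gradient, which do not hold uniformly on $\mathcal G$. To make the question precise, we count the statistics that a procedure consults.

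**Definition 1.1** *A query of order $r$ is a symmetric measurable function $\Phi(z_1,\dots,z_r)$ with $|\Phi|\le\prod_i(1+|y_i|)$. Let $P_g\Phi$ and $\sigma_g(\Phi)$ be the mean and standard deviation of the U-statistic with kernel $\Phi$ based on $Z_1,\dots,Z_n$. An answer $a$ is valid for $g$ if*

$$|a-P_g\Phi|\le2\sigma_g(\Phi)+n^{-\log n}.$$

*A $(D,Q)$-procedure makes at most $Q$ queries of order at most $D$ and returns a function $\widehat g$. It may be randomized, and each query may depend on the earlier answers. We set*

$$\mathcal R_p(D,Q)=\inf_{(D,Q)\text{-procedures}}\ \sup_{g\in\mathcal G}\ \sup_{\text{valid answering rules}}\mathbb E\|\widehat g-g\|_{p,\delta}.$$

The term $n^{-\log n}$ is only a rounding allowance. For $D=1$ this is a version of the statistical query model (Kearns, 1998; Feldman, Grigorescu, Reyzin, Vempala & Xiao, 2017). The value of a kernel estimator at a point is a query of order one. Unbiased estimates of quadratic functionals have order two.

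Our main result, Theorem 3.4, shows that the cost of the minimax rate lies between $N^{\vartheta d_1-D}$ and $N^{\vartheta d_1+2}$ on the scale of exponents, where $\vartheta=\vartheta_D(p)$ is as follows.

| | $p\le p_*$ | $p_*<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| $D=1$ | $1/d_2$ | $1$ | $1$ |
| $D\ge2$ | $1/d_2$ | $\max\left\{\frac1{d_2},\frac{p-p_*}{p-1}\right\}$ | $1$ |

The two bounds differ by a factor less than $n^{D+2}$, whatever the dimension. For example, if $d_1=d_2$, then $O(N^3)$ queries suffice for $p\le p_*$, while the sup-norm requires $N^{d_1-D-o(1)}$. Procedures of order one need essentially the full search as soon as $p>p_*$. Quadratic statistics reduce the search when $p<\infty$, and higher orders do not change the leading term. Theorems 3.1 and 3.3 give the trade-off between rate and budget.

Query lower bounds for hidden directions are known when the dimension grows (Diakonikolas, Kane & Stewart, 2017; Damian, Pillaud-Vivien, Lee & Bruna, 2024). Here the dimension is fixed, and the difficulty is created by the loss. The hard functions are supported on a few thin parallel tubes. They are small enough in $\mathbb L_2$ to conceal their direction, yet too large in $\mathbb L_p$ to be ignored. We know of no earlier trade-off of this kind for structural adaptation.

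Several tools come from earlier work. The average correlation argument is due to Feldman et al. (2017); for higher moments of correlations, see Brennan, Bresler, Hopkins, Li and Schramm (2021). Our conditioning argument is in the spirit of the reductions from higher-order queries of Blum, Kalai and Wasserman (2003) and Feldman and Ghazi (2017). The upper bound uses the commutation of kernels, as in Goldenshluger and Lepski (2009).

Section 2 constructs the procedure and proves the auxiliary results. Section 3 contains the main theorems. Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may depend on the fixed parameters but not on $n$, $g$ or the query.

## 2. Preliminaries

For $\theta\in(0,1]$ put

$$\lambda=N^\theta,\qquad V_\lambda=(n\lambda)^{1/(2s+2)},\qquad m_\lambda=\begin{cases}\lambda,&D=1,\\ \sqrt\lambda,&D\ge2.\end{cases}$$

Then $\lambda\le V_\lambda\le N$, and $\lambda/V_\lambda\to0$ if $\theta<1$. Define

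$$\Gamma_1(\theta)=\frac{(1-\theta)(1-p_*/p)_+}{2s+2},\qquad \Gamma_D(\theta)=\frac{\big(1-p_*/p-\theta(1-1/p)\big)_+}{2s+2}\quad(D\ge2).$$

Substituting $n=N^{2s+1}$ gives

$$\max\big\{\psi_n,\ V_\lambda^{-s}(m_\lambda/V_\lambda)^{1/p}\big\}=\psi_n^{1-\Gamma_D(\theta)}. \tag{3}$$

### 2.1 Selection Rule

In this subsection $\theta\ge1/d_2$. Let $\rho=n^{\varepsilon_0}$, where $\varepsilon_0>0$ is small enough that $\rho^{d_1}\le\lambda$.

**Frequency localization.** Take a smooth function $0\le\chi\le1$ that is compactly supported in $(0,1)^d$ and equals one on $[\delta,1-\delta]^d$. Regard $G=\chi g$ as a periodic function, with Fourier coefficients $c_\omega$, $\omega\in\mathbb Z^d$.

In any dimension, let $\kappa$ be a smooth even function with values in $[0,1]$, equal to one for $|z|_\infty\le1$ and to zero for $|z|_\infty\ge2$. Put $\varphi_0=\kappa$ and $\varphi_j(\omega)=\kappa(2^{-j}\omega)-\kappa(2^{1-j}\omega)$ for $j\ge1$. Let $G_j$ have coefficients $\varphi_j(\omega)c_\omega$. The standard Littlewood–Paley estimate for Hölder functions gives

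$$G=\sum_{j\ge0}G_j,\qquad\|G_j\|_\infty\le C2^{-j\alpha}. \tag{4}$$

Let $J$ be the largest integer with $2^{Jd_2}\le N$. The levels $j\le J$ are treated separately. At level $j$ write

$$q=2^j,\qquad V=q^{d_2},\qquad\lambda_j=\min(\lambda,V),\qquad\mathbb B_j=\{\omega\in\mathbb Z^d:|\omega|_\infty\le2q\}.$$

Note that $q\le\lambda_j\le V$.

By choosing a maximal minor and applying Cramer's rule, any $d_2$-dimensional subspace $W$ can be written as $\{(u,Au):u\in\mathbb R^{d_2}\}$ after a permutation of coordinates, with all entries of $A$ in $[-1,1]$. Fix one such representation for each $W$, write $\omega=(u,w)$, and put

$$\mathcal N_a(W)=\{\omega\in\mathbb B_j:|w-Au|_\infty\le a\rho\}.$$

For fixed $a$, this set has at most $C\rho^{d_1}V$ elements. Let $K_{W,a}$ be the Fourier multiplier $\kappa((w-Au)/(a\rho))$. Fourier inversion of $\kappa$ expresses it as an integral of translations against a measure of bounded total variation. Its norm on $\mathbb L_\infty$ is therefore at most $C$.

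If $W$ is the subspace of $g$, then $G$ has bounded derivatives of every order along $W^\perp$. Integration by parts gives $|c_\omega|\le C_k(1+\operatorname{dist}(\omega,W))^{-k}$ for every $k$. Hence

$$\sum_{\omega\in\mathbb B_j\setminus\mathcal N_1(W)}|c_\omega|\le Cn^{-2}. \tag{5}$$

The next lemma cuts these neighbourhoods into pieces that are shared by many subspaces. Call a set of points *norming* for a frequency set $\Omega$ if every polynomial with spectrum in $\Omega$ attains at least half of its sup-norm on it. By Bernstein's inequality, $\mathbb B_j$ has a norming set of $Cq^d$ points.

**Lemma 2.1** *There is a family of at most $CV\lambda_j^{d_1-1}$ subsets of $\mathbb B_j$, called tiles, with the following properties.*

*(i) Each tile has at most $C\rho^{d_1}\lambda_j$ elements and a norming set of at most $C\rho^{d_1}V$ points.*

*(ii) To each $W$ correspond at most $CV/\lambda_j$ disjoint tiles whose union $\mathcal U(W)$ satisfies $\mathcal N_2(W)\subset\mathcal U(W)\subset\mathcal N_4(W)$.*

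*Proof.* Choose $\ell\in[1,q]$ with $q\ell^{d_2-1}=\lambda_j$. For an integer vector $u$ with $0<|u|_\infty\le2q$, let $i$ be the first index with $|u_i|=|u|_\infty$. Obtain $\sigma$ from $u/u_i$ by rounding every coordinate except the $i$th towards zero, to a multiple of $\ell/q$. Then

$$u=u_i\sigma+u',\qquad u'_i=0,\qquad|u'|_\infty\le2\ell .$$

Group the vectors $u$ into cells according to $(i,\sigma)$, and add $u=0$ to one cell. There are at most $C(q/\ell)^{d_2-1}=CV/\lambda_j$ cells, each with at most $C\lambda_j$ elements.

Given a cell $\mathcal C$ and a matrix $A$, define $A'$ on the basis consisting of $\sigma$ and the coordinate vectors $e_k$, $k\ne i$. To do so, round the entries of $A\sigma$ to $q^{-1}\mathbb Z$ and those of $Ae_k$ to $\ell^{-1}\mathbb Z$. There are at most $C(q\ell^{d_2-1})^{d_1}=C\lambda_j^{d_1}$ possible matrices $A'$. On $\mathcal C$ we have $|(A-A')u|_\infty\le2d_2\le\rho$.

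The tiles are the sets

$$\Omega=\{(u,w)\in\mathbb B_j:u\in\mathcal C,\ |w-A'u|_\infty\le3\rho\},$$

over all permutations of coordinates, cells and matrices $A'$. This gives (ii) and the cardinality bounds.

Finally, let $T$ have spectrum in $\Omega$. The function $(y,z)\mapsto T(y-A'^\top z,z)$ has frequencies at most $2q$ in $y$ and at most $3\rho$ in $z$. Its maximal modulus on $\mathbb R^d$ is $\|T\|_\infty$ and is attained on $[0,1]^d$. By Bernstein's inequality, a grid of mesh $c/q$ in $y$ and $c/\rho$ in $z$ yields a norming set. ∎

**The queries.** Write $e_\omega(x)=e^{2\pi i\omega^\top x}$. Let $\Omega\subset\mathbb B_j$ be nonempty and let $|b_\omega|\le1$. The real and imaginary parts of $Y\chi(X)\sum_\Omega b_\omega e_\omega(x-X)$ give

$$\sum_{\omega\in\Omega}b_\omega c_\omega e_\omega(x)\quad\text{with error at most}\quad C\sqrt{|\Omega|/n}. \tag{6}$$

The kernel $YY'\chi(X)\chi(X')\sum_\Omega\cos(2\pi\omega^\top(X-X'))$ gives

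$$\mathcal E(\Omega):=\sum_{\omega\in\Omega}|c_\omega|^2\quad\text{with error at most}\quad C\sqrt{\mathcal E(\Omega)/n+|\Omega|/n^2}. \tag{7}$$

Both bounds follow from Parseval's identity and the variance formula for U-statistics. To comply with Definition 1.1 we divide these kernels by $|\Omega|\le n^C$, which leaves the rounding allowance negligible.

**The rule.** Let $\Pi_\Omega$ denote the Fourier projection onto $\Omega$. At each level $j\le J$ we make three rounds of queries.

1. Query every $c_\omega$, $\omega\in\mathbb B_j$. By (6) the errors are at most some $\tau=Cn^{-1/2}$. Let $S$ be the set of frequencies whose answer exceeds $2\tau$ in modulus. For each tile $\Omega$, also query $\Pi_\Omega G_j$ on its norming set.
2. Call $W'$ *admissible* if $S\subset\mathcal N_1(W')$. If $D=1$, let $\widehat W_j$ be any admissible subspace. If $D\ge2$, query $\mathcal E(\Omega\setminus S)$ for every tile, and choose an admissible $\widehat W_j$ that maximizes the sum of the answers over its tiles.
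3. Put $K_j=K_{\widehat W_j,4}$ and query $K_jG_j$ on a norming set for $\mathbb B_j$.

By (5), the true subspace is admissible, so the second round is well defined. The estimator $\widehat g_n$ is any element of $\mathcal G$ for which all the answers received are valid. The true function is one such element.

The number of queries at level $j$ is at most

$$C\big(q^d+V^2\lambda_j^{d_1-1}\rho^{d_1}\big)\le CV^2\lambda^{d_1}.$$

Summing over $j\le J$ gives a total of at most $CN^{\theta d_1+2}$.

### 2.2 Auxiliary Lemmas

**Proposition 2.2** *Suppose that the answers received by the rule are valid for both $g,\widetilde g\in\mathcal G$. Let $F_j=G_j-\widetilde G_j$. Then, for $j\le J$,*

$$\|F_j\|_\infty\le\frac{C\rho^{d_1}V}{\sqrt{n\lambda_j}},\qquad \|K_jF_j\|_\infty\le C\rho^{d_1}\sqrt{\frac Vn},\qquad \|(I-K_j)F_j\|_2^2\le\frac{C\rho^{d_1}Vm_{\lambda_j}}{n\lambda_j}.$$

*Proof.* The second bound follows from (6), since the multiplier queried in the third round is supported in $\mathcal N_8(\widehat W_j)$.

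For the first bound, (6) gives $\|\Pi_\Omega F_j\|_\infty\le C(\rho^{d_1}\lambda_j/n)^{1/2}$ for every tile. For every $W'$ we have $K_{W',1}F_j=K_{W',1}\Pi_{\mathcal U(W')}F_j$. Summing over the tiles of $W'$ gives

$$\|K_{W',1}F_j\|_\infty\le C\rho^{d_1}V/\sqrt{n\lambda_j}.$$

Let $W,\widetilde W$ be the subspaces of $g,\widetilde g$, and put $K=K_{W,1}$ and $\widetilde K=K_{\widetilde W,1}$. These operators commute, so (5) gives $\|(I-K)(I-\widetilde K)F_j\|_\infty\le Cn^{-2}$. The first bound now follows from

$$I=K+\widetilde K-K\widetilde K+(I-K)(I-\widetilde K).$$

For the third bound, the multiplier of $K_j$ equals one on $\mathcal U(\widehat W_j)$. It therefore suffices to bound $\mathcal E(\mathbb B_j\setminus\mathcal U(\widehat W_j))$ for $g$, since the same argument applies to $\widetilde g$. We have $S\subset\mathcal U(\widehat W_j)$, and $|c_\omega|\le3\tau$ on $\mathbb B_j\setminus S$. Together with (5), this gives the bound $C\rho^{d_1}V/n$, which is the claim for $D=1$.

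Let $D\ge2$. By (7), each $\mathcal E(\Omega\setminus S)$ is known to within $C\sqrt{|\Omega|}/n$. Hence each $\mathcal E(\mathcal U(W')\setminus S)$ is known to within $e=C\rho^{d_1}V/(n\sqrt{\lambda_j})$. The choice of $\widehat W_j$ and (5) give

$$\mathcal E(\mathcal U(\widehat W_j)\setminus S)\ge\mathcal E(\mathcal U(W)\setminus S)-2e\ge\mathcal E(\mathbb B_j\setminus S)-3e.$$

The energy left outside $\mathcal U(\widehat W_j)$ is thus at most $3e$. ∎

The remaining results prepare the lower bounds.

**Lemma 2.3** *Fix an answer $a(\Phi)$ for every query of order at most $D$. Let $(g,g')$ be a random pair, and let $E$ be an event of probability at least $1/2$ on which $g,g'\in\mathcal G$ and $\|g-g'\|_{p,\delta}\ge r$. Suppose that, for every $\Phi$,*

$$\mathbb P\big(E\cap\{a(\Phi)\text{ is invalid for }g\text{ or for }g'\}\big)\le\pi .$$

*Then $\mathcal R_p(D,Q)\ge r/8$ for $Q\le1/(4\pi)$.*

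*Proof.* For each regression function, answer $a(\Phi)$ when this is valid, and give the exact mean otherwise. Fix the internal randomness of the procedure and consider the queries it makes when always answered by $a$. With probability at least $1/4$, the event $E$ holds and all these answers are valid for both functions. The two outputs then coincide, so the two losses add up to at least $r$. Taking expectations proves the claim. ∎

Let $0<H\le n^{-c}$. A *reference law* $\bar P$ is a law under which $X$ is uniform and $Y$ is independent of $X$, with distribution a mixture of $\mathcal N(b,1)$ over $|b|\le H$. The law $P_0$ is an example.

If $\|g\|_\infty\le H$, then $dP_g/d\bar P\ge e^{-3}$ on $\{|y|\le1/H\}$. Let $j\le D$ and $|\Psi(z_1,\dots,z_j)|\le C\prod_i(1+|y_i|)$. Integrate $(\Psi-P_g\Psi)^2$ under $\bar P^{\otimes j}$, using Gaussian tails where some $|y_i|>1/H$. This gives

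$$\operatorname{Var}_{\bar P}\Psi\le C\big(\operatorname{Var}_{P_g}\Psi+n^{-2\log n}\big). \tag{8}$$

**Lemma 2.4** *There is a constant $\eta>0$ with the following property. Let $\mu$ be a probability measure, let $\Xi$ be a measurable set, and let $(g_\xi)_{\xi\in\Xi}$ satisfy $\|g_\xi\|_\infty\le H$. Put $\Delta_\xi=dP_{g_\xi}/d\bar P-1$. Suppose that, for every $\mathcal A\subset\Xi$ with $\mu(\mathcal A)\ge\pi$, the measure $\nu=\mu(\cdot\,|\mathcal A)$ satisfies*

$$\iint\big|\langle\Delta_\xi,\Delta_{\xi'}\rangle_{\bar P}\big|^i\,d\nu(\xi)\,d\nu(\xi')\le\eta^2n^{-i},\qquad i=1,\dots,D. \tag{9}$$

*Then, for every query $\Phi$ of order at most $D$, its mean $\bar P\Phi$ is a valid answer for all $\xi\in\Xi$ outside a set of measure at most $D^2\pi$.*

*Proof.* Let $r$ be the order of $\Phi$. Write its Hoeffding decomposition under $\bar P$ as

$$\Phi=\sum_{T\subset\{1,\dots,r\}}\Phi_{|T|}(z_T).$$

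For $1\le i\le j\le r$, let $\Phi_j[\Delta_\xi^i]$ be the function obtained by integrating $i$ variables of $\Phi_j$ against $\Delta_\xi\,d\bar P$. All norms in this proof are $\mathbb L_2$-norms under powers of $\bar P$.

We claim that

$$\|\Phi_j[\Delta_\xi^i]\|\le\eta n^{-i/2}\|\Phi_j\| \tag{10}$$

fails only on a set $\mathcal A$ of measure less than $\pi$. Suppose otherwise. Let $\nu=\mu(\cdot\,|\mathcal A)$, and let $e_\xi$ be the unit vector in the direction of $\Phi_j[\Delta_\xi^i]$. Then

$$\eta n^{-i/2}\|\Phi_j\|<\Big\langle\Phi_j,\int e_\xi\otimes\Delta_\xi^{\otimes i}\,d\nu\Big\rangle\le\|\Phi_j\|\Big(\iint|\langle\Delta_\xi,\Delta_{\xi'}\rangle|^i\,d\nu\,d\nu\Big)^{1/2},$$

which contradicts (9).

Now take $g=g_\xi$ satisfying all the inequalities (10). Let $\sigma=\max_{j\ge1}n^{-j/2}\|\Phi_j\|$. Then

$$|P_g\Phi-\bar P\Phi|=\Big|\sum_{j\ge1}\binom rj\Phi_j[\Delta_\xi^j]\Big|\le2^D\eta\sigma .$$

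It remains to compare $\sigma$ with $\sigma_g(\Phi)$. Let $j$ attain the maximum, and obtain $\Psi$ from $\Phi$ by integrating its last $r-j$ variables under $P_g$. The top Hoeffding component of $\Psi$ under $\bar P$ is

$$\Phi_j+\sum_{i=1}^{r-j}\binom{r-j}i\Phi_{j+i}[\Delta_\xi^i].$$

If $\eta\le2^{-D-1}$, its norm is at least $\|\Phi_j\|/2$, by (10) and the choice of $j$. The variance formula of Hoeffding (1948) gives $\sigma_g(\Phi)^2\ge cn^{-j}\operatorname{Var}_{P_g}\Psi$. By (8), therefore,

$$\sigma\le C\big(\sigma_g(\Phi)+n^{-\log n}\big).$$

A sufficiently small $\eta$ makes the answer valid. ∎

Let $x_0$ be the centre of the cube and let $\Pi_W$ be the orthogonal projection onto $W$. For $t\in W$ define the tube

$$T(W,t)=\{x\in[0,1]^d:|\Pi_W(x-x_0)-t|\le h\}.$$

From now on, $W$ is uniformly distributed over the subspaces of dimension $d_2$.

**Lemma 2.5** *Let $\phi\ge0$ satisfy $\|\phi\|_2\le1$, and put $v(W,t)=h^{-d_2}\int_{T(W,t)}\phi$. Then, uniformly in $h$,*

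$$\sup_W\int_Wv(W,t)^2\,dt\le C,\qquad\mathbb E\int_Wv(W,t)^{2d_1+2}\,dt\le C .$$

*Proof.* Extend $\phi$ by zero, and let $\mathsf T\phi(W,t)$ be its integral over the plane $x_0+t+W^\perp$. Then $v(W,t)$ is the integral of $\mathsf T\phi(W,t+hz)$ over $z\in W$ with $|z|\le1$. By Minkowski's inequality, it suffices to prove both bounds for $\mathsf T\phi$. The first follows from the Cauchy–Schwarz inequality and Fubini's theorem.

For the second we use the $k$-plane transform inequality (Drury, 1984; Christ, 1984), with $k=d_1$. It states that

$$\mathbb E\int_W|\mathsf Tu(W,t)|^{d+1}dt\le C\|u\|_{\mathbb L_a(\mathbb R^d)}^{d+1},\qquad a=\frac{d+1}{d_1+1}.$$

Assumption 1 gives $a\le2$. The sections of the cube have bounded volume, so Hölder's inequality gives $(\mathsf T\phi)^{2/a}\le C\,\mathsf T(\phi^{2/a})$. Apply the displayed inequality to $u=\phi^{2/a}$ and note that $2(d+1)/a=2d_1+2$. ∎

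Put $r_0=(1/2-\delta)/4$ and $h=V_\lambda^{-1/d_2}$. Given $W$, draw $t_1,\dots,t_m$ independently and uniformly from the ball of radius $r_0$ in $W$, where $1\le m\le\sqrt\lambda$. Let $\mu$ be the law of $\xi=(W,t_1,\dots,t_m)$, and put $T_\xi=\bigcup_bT(W,t_b)$.

**Proposition 2.6** *Let $\omega_n=C_1h^{d_2}\sqrt\lambda\log n$, where $C_1$ is a sufficiently large constant. Every probability measure $\nu\le\lambda^{d_1}N^{-D}\mu$ satisfies*

$$\iint|T_\xi\cap T_{\xi'}|^i\,d\nu\,d\nu\le(i+1)\,\omega_n^{2i},\qquad i=1,\dots,D.$$

*Proof.* We first show that every probability measure $\nu'\le\lambda^{d_1}\mu$ satisfies

$$\int\nu'(x\in T_\xi)^2\,dx\le\omega_n^2 . \tag{11}$$

Take $\phi$ as in Lemma 2.5 and write $v_b=v(W,t_b)$. By duality, it is enough to prove $\mathbb E_{\nu'}\sum_bv_b\le C\sqrt\lambda\log n$.

For the large terms, the second bound of Lemma 2.5 gives

$$\mathbb E_{\nu'}\sum_bv_b\mathbf 1\{v_b>\sqrt\lambda\}\le C\lambda^{d_1}m\,\lambda^{-d_1-1/2}\le C .$$

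For the other terms, put $Z=\sum_b\min(v_b/\sqrt\lambda,1)$. Under $\mu$ and given $W$, the summands are independent and lie in $[0,1]$. Their means are at most $C/\sqrt\lambda$, by the first bound of Lemma 2.5. Hence $\mathbb E_\mu e^Z\le(1+C/\sqrt\lambda)^m\le C$. Jensen's inequality gives

$$\mathbb E_{\nu'}Z\le\log\mathbb E_{\nu'}e^Z\le\log(C\lambda^{d_1}).$$

This proves (11).

Now put $p_i(x_1,\dots,x_i)=\nu(x_1,\dots,x_i\in T_\xi)$ and $p_0=1$. The quantity to be bounded is $M_i=\int p_i^2$. We split this integral according to the value of $p_{i-1}(x_1,\dots,x_{i-1})$.

Where $p_{i-1}\ge N^{-D}$, the measure $\nu$ conditioned on $\{x_1,\dots,x_{i-1}\in T_\xi\}$ is at most $\lambda^{d_1}\mu$. By (11), this region contributes at most $\omega_n^2M_{i-1}$.

Elsewhere $p_i<N^{-D}$, so the contribution is at most $N^{-D}\mathbb E_\nu|T_\xi|^i$. We have $|T_\xi|\le Cmh^{d_2}\le\omega_n$ and $\omega_n\ge1/N$, so this is at most $\omega_n^{2i}$.

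Thus $M_i\le\omega_n^2M_{i-1}+\omega_n^{2i}$. The result follows by induction from $M_0=1$. ∎

## 3. Main Results

### 3.1 Upper Bound

**Theorem 3.1** *Let Assumption 1 hold, and let $D\ge1$, $1\le p\le\infty$, $1/d_2\le\theta\le1$ and $\varepsilon>0$. Then*

$$\mathcal R_p\big(D,\ CN^{\theta d_1+2}\big)\le Cn^\varepsilon\,\psi_n^{1-\Gamma_D(\theta)} .$$

*The bound is attained by the rule of Section 2.1, which does not depend on $p$.*

*Proof.* It suffices to treat $p\ge2$. Apply Proposition 2.2 with $\widetilde g=\widehat g_n$. By (4),

$$\|\widehat g_n-g\|_{p,\delta}\le\sum_{j\le J}\|F_j\|_p+C\psi_n .$$

For $j\le J$ we have $\sqrt{V/n}\le\psi_n$. If $V\le\lambda$, the first bound of the proposition already gives $\|F_j\|_\infty\le C\rho^{d_1}\psi_n$.

Let $\lambda<V\le N$. The term $K_jF_j$ is at most $C\rho^{d_1}\psi_n$ in sup-norm. For the other term, use $\|(I-K_j)F_j\|_\infty\le C\|F_j\|_\infty$, the bound (4), and interpolation between $\mathbb L_2$ and $\mathbb L_\infty$. This gives $\|(I-K_j)F_j\|_p\le C\rho^{d_1}e(V)$, where

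$$e(V)=\min\Big\{\frac V{\sqrt{n\lambda}},\,V^{-s}\Big\}^{1-2/p}\Big(\frac{Vm_\lambda}{n\lambda}\Big)^{1/p}.$$

The function $e$ increases up to $V_\lambda$ and is a power function on $[V_\lambda,N]$. Its maximum is therefore attained at $V_\lambda$ or at $N$. We have

$$e(V_\lambda)=V_\lambda^{-s}(m_\lambda/V_\lambda)^{1/p},\qquad e(N)\le\psi_n .$$

Now apply (3), sum over the $O(\log n)$ levels, and take $\varepsilon_0$ small. ∎

**Remark 3.2**

(i) The rule yields an ordinary estimator. By Chebyshev's inequality, an empirical U-statistic is within two standard deviations of its mean with probability at least $3/4$. Rounded medians over $O(\log n)$ fresh samples per round therefore make all answers valid, except with polynomially small probability. This uses $O(n\log n)$ observations and does not change the exponent of the rate. In particular, $\theta=1$ gives the exponent of $\psi_n$ for every $p$.

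(ii) The theorem counts queries. It does not bound the time needed to find $\widehat W_j$ or $\widehat g_n$. For $p\le p_*$, however, no search is needed. Following Donoho and Johnstone (1994), estimate $G_j$ by keeping only the queried coefficients in $S$. Then take the real part and clip it at the bound (4). The error is at most $CV^{-s}$ in $\mathbb L_\infty$ and at most $C(\rho^{d_1}V/n)^{1/2}$ in $\mathbb L_2$. Interpolation gives $C\rho^{d_1}\psi_n$ in $\mathbb L_p$.

### 3.2 Lower Bounds

**Theorem 3.3** *Let Assumption 1 hold, and let $D\ge1$ and $1\le p\le\infty$.*

*(i) If $0<\theta<1$ and $\Gamma_D(\theta)>0$, then*

$$\mathcal R_p\big(D,\ cN^{\theta d_1-D}\big)\ge\frac{c\,\psi_n^{1-\Gamma_D(\theta)}}{\log n}.$$

*For $D=1$ this remains true with $cN^{\theta d_1}$ queries.*

*(ii) If $0<\varepsilon<1$, then*

$$\mathcal R_p\big(D,\ cN^{(1-\varepsilon)d_1/d_2-D(1+2s\varepsilon)}\big)\ge c\,\psi_n^{1-\varepsilon}.$$

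*Proof.* For part (i), put $h=V_\lambda^{-1/d_2}$ and $H=c_0h^\alpha/\log n$, where $c_0$ is a small constant. Then

$$Hh^{d_2}\sqrt\lambda\log n=c_0n^{-1/2}. \tag{12}$$

Take a smooth function $0\le\varpi\le1$ that equals one on $[0,1/2]$ and vanishes on $[1,\infty)$. Put

$$g_{W,t}(x)=H\varpi\big(|\Pi_W(x-x_0)-t|/h\big).$$

Any signed sum of such functions, with a common $W$ and centres more than $2h$ apart, belongs to $\mathcal G$. If at least $cm_\lambda$ of the centres satisfy $|t|\le r_0$, its norm $\|\cdot\|_{p,\delta}$ is at least $cH(m_\lambda h^{d_2})^{1/p}$. By (3), this is the rate claimed in (i).

*Part (i), $D\ge2$.* Use the measure $\mu$ of Proposition 2.6 with $m=\max\{1,\lfloor c_1\sqrt\lambda\rfloor\}$. Let $\Xi$ be the event that the centres are more than $2h$ apart. Since $\lambda h^{d_2}\le1$, a small $c_1$ ensures $\mu(\Xi)\ge1/2$.

On $\Xi$, put $g_\xi=\sum_bg_{W,t_b}$, and take $\bar P=P_0$. Then

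$$0\le\langle\Delta_\xi,\Delta_{\xi'}\rangle=\int\big(e^{g_\xi g_{\xi'}}-1\big)\le2H^2|T_\xi\cap T_{\xi'}|.$$

For small $c_0$, Proposition 2.6 and (12) give (9) with $\pi=N^D\lambda^{-d_1}$. Apply Lemma 2.4, and then Lemma 2.3 to the pair $(g_\xi,0)$.

*Part (i), $D=1$.* Given $W$, draw a Poisson process of intensity $\lambda$ on $W$. Delete every point that has another point within distance $2h$. Attach independent symmetric signs $\epsilon_t$ to the remaining points, and put $g=\sum_t\epsilon_tg_{W,t}$.

In the ball of radius $r_0$, the expected number of deleted points is $O(\lambda^2h^{d_2})=o(\lambda)$. So at least $c\lambda$ points remain there, with probability tending to one.

By stationarity, the conditional law of $g(x)$ given $W$ depends on neither $x$ nor $W$. Hence $a(\Phi)=\mathbb E(P_g\Phi\mid W)$ is nonrandom. We show that this answer is valid except with probability $C\lambda^{-d_1}$.

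Let $\varsigma^2=\operatorname{Var}_{P_0}\Phi$, which we may assume positive. Define $\phi\ge0$ by

$$\phi(x)^2=\varsigma^{-2}\,\mathbb E\big(\Phi(x,\zeta_1)-P_0\Phi\big)^2,$$

and let $v$ be as in Lemma 2.5. The tubes are disjoint, and $\chi^2(\mathcal N(b,1)\,\|\,\mathcal N(0,1))=e^{b^2}-1$. The Cauchy–Schwarz inequality therefore gives

$$P_g\Phi-P_0\Phi=2\varsigma Hh^{d_2}\sum_t\Lambda(W,t,\epsilon_t),\qquad|\Lambda(W,t,\pm1)|\le v(W,t),$$

where $\Lambda$ is nonrandom.

Consider first the terms with $v>\sqrt\lambda$. By Lemma 2.5, their expected number is at most $C\lambda^{-d_1}$. The conditional mean of their sum given $W$ is bounded in modulus by $\lambda\int_Wv\mathbf 1\{v>\sqrt\lambda\}\,dt$, whose expectation is at most $C\lambda^{1/2-d_1}$. Outside an event of probability $C\lambda^{-d_1}$, there are thus no such terms, and this conditional mean is at most $\sqrt\lambda$ in modulus.

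For the other terms, condition on $W$ and divide it into cubes of side $4h$. Colour the cubes with $2^{d_2}$ colours according to the parities of their coordinates. Cubes of one colour make independent contributions, because their $2h$-neighbourhoods do not overlap. Each cube contains at most $C$ retained points, so it contributes at most $C\sqrt\lambda$ in modulus. The second moments of the contributions sum to at most $C\lambda\int_Wv^2\le C\lambda$. By Bernstein's inequality for each colour, the centred sum is at most $C\sqrt\lambda\log n$ in modulus, except with probability $n^{-d_1}$.

Combining these bounds with (12), we obtain

$$|P_g\Phi-a(\Phi)|\le Cc_0\,\varsigma/\sqrt n$$

except with probability $C\lambda^{-d_1}$. By (8), the answer is then valid if $c_0$ is small. Since $g$ and $-g$ have the same law, Lemma 2.3 applies to the pair $(g,-g)$.

*Part (ii).* We adapt the orthogonality argument used for parities by Kearns (1998). Put $h=N^{-(1-\varepsilon)/d_2}$ and $H=c_0h^\alpha=c_0\psi_n^{1-\varepsilon}$. Let $\mu$ be uniform on the frequencies $\omega\in\{1\}\times\{1,\dots,\lceil1/h\rceil\}^{d-1}$, of which there are at least $h^{-d_1}$.

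For small $c_0$, the functions $g_\omega(x)=H\cos(2\pi\omega^\top x)$ belong to $\mathcal G$ and satisfy $\|g_\omega\|_{p,\delta}\ge cH$. All the functions $\pm g_\omega$ give $Y$ the same marginal law. Let $\bar P$ be the reference law with this marginal.

For $\omega\ne\omega'$, the phases $\omega^\top X$ and $\omega'^\top X$ are independent modulo one. For each $y$, the function $\Delta_\omega(\cdot,y)$ has mean zero. Hence the $\Delta_\omega$ are orthogonal. Convexity of the $\chi^2$ divergence gives $\|\Delta_\omega\|^2\le e^{4H^2}-1\le8H^2$.

Consequently, (9) holds whenever $\mathcal A$ has at least $\eta^{-2}(8nH^2)^D$ elements. Since $nH^2=c_0^2N^{1+2s\varepsilon}$, we may take $\pi=Ch^{d_1}N^{D(1+2s\varepsilon)}$. The same applies to the family $-g_\omega$. Lemmas 2.4 and 2.3, with the pair $(g_\omega,-g_\omega)$, finish the proof. ∎

### 3.3 The Cost of Adaptive Estimation

Let $\gamma_D(p)$ be the infimum of the numbers $\gamma$ such that $\mathcal R_p(D,N^\gamma)=O(n^\varepsilon\psi_n)$ for every $\varepsilon>0$.

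**Theorem 3.4** *Let Assumption 1 hold, and let $\vartheta_D(p)$ be given by the table in Section 1. For every fixed $D\ge1$ and every $1\le p\le\infty$,*

$$d_1\vartheta_D(p)-D\ \le\ \gamma_D(p)\ \le\ d_1\vartheta_D(p)+2 .$$

*Moreover, $\gamma_1(p)\ge d_1$ whenever $p>p_*$.*

*Proof.* The number $\vartheta=\vartheta_D(p)$ is the smallest $\theta\in[1/d_2,1]$ with $\Gamma_D(\theta)=0$. Theorem 3.1 with $\theta=\vartheta$ gives the upper bound.

If $\vartheta=1/d_2$, the lower bound follows from Theorem 3.3(ii) by letting $\varepsilon\downarrow0$. If $\vartheta>1/d_2$, then $\Gamma_D(\theta)>0$ for every $\theta<\vartheta$, and we let $\theta\uparrow\vartheta$ in Theorem 3.3(i). The final assertion follows from the case $D=1$ of Theorem 3.3(i), with $\theta\uparrow1$. ∎

**Remark 3.5**

(i) For $1/d_2\le\theta<\vartheta_D(p)$, Theorems 3.1 and 3.3 give the same rate exponent, at budgets that differ by a factor $O(N^{D+2})$. For $p=\infty$ the rate is $(nN^\theta)^{-\alpha/(2\alpha+2d_2)}$. This is the usual rate in dimension $2d_2$, with the sample size multiplied by $N^\theta$.

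(ii) The lower bounds apply to the procedures of Definition 1.1. They are not lower bounds on the running time of arbitrary algorithms. We have not determined the bounded additive term in $\gamma_D(p)$, which matters in small dimensions, and we have not treated the case $d_1<d_2$.
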